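# Approximating the $k$-Hyperplane Clustering Problem in Many Norms at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far one can improve on norm congruence, which Coniglio (2026) uses to relate the variants of the $k$-Hyperplane Clustering problem in different norms. By congruence, an optimal Euclidean solution in $\mathbb R^n$ is within a factor $n$ of optimal in every $p$-norm.

For $k=1$, we prove that a suitably chosen hyperplane does exponentially better. The best simultaneous factor is $\Theta(\log^{2/3}n)$ for $p\in\mathbb N\cup\{\infty\}$, $\Theta(\log n)$ for $p\in[1,\infty]$, and $\Theta(\log^2n)$ for all symmetric norms. For $k\ge2$ and $n\ge3$, it is exactly $n$, already for $p\in\{1,\infty\}$.

If $K$ hyperplanes may compete with the $k$-hyperplane optima for all $p\in[1,\infty]$, the best factor is $\Theta(n^{1/\lfloor K/k\rfloor})$ for fixed $K\ge k\ge4$. For every $k\ge2$, a constant factor above one takes $\Theta(k\log n)$ hyperplanes.

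Lastly, for $k\ge2$ and $n\ge3$, the best lower bound on the Euclidean optimum that is a monotone function of the 1- and $\infty$-norm optima has factor $2/(n+1)$.

## 1 Introduction

Let $a_1,\dots,a_m$ be points in $\mathbb R^n$. In the $p$-norm $k$-Hyperplane Clustering problem, $k$-HC$_p$, we choose $k$ hyperplanes and each point pays its squared $p$-norm distance to the nearest one. The goal is to minimize the total. The norm is a modeling choice, so it is natural to ask what a solution in one norm says about the others, and whether one solution can serve all of them.

**Previous works.** Bradley & Mangasarian (2000) and Amaldi & Coniglio (2013) give heuristics for $k$-HC$_2$. Blanco et al. (2015) fit one hyperplane under various norms. The closest work to ours is Coniglio (2026), preceded by Coniglio (2011). It turns any congruence between two norms into an approximation guarantee between the two clustering problems. In particular, $k$-HC$_1$ and $k$-HC$_\infty$ each give a lower bound on $k$-HC$_2$ with factor $1/n$.

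Solutions that are good in many norms have been studied in scheduling, covering and facility location (Azar et al., 2004; Goel & Meyerson, 2006; Golovin et al., 2008; Gupta et al., 2023). There, the norm aggregates the costs of machines or clients. Here, it determines the distances themselves. Gravin & Jia (2026) study such a change of distance, from the 1-norm to the 2-norm, for clustering around centers. For hyperplanes, we know of no earlier simultaneous guarantee better than congruence.

**Contributions.** We let one set of $K\ge k$ hyperplanes compete with the optimum of $k$-HC$_p$ for all $p\in[1,\infty]$ at once. We prove that the best worst-case factor is as follows.

| Hyperplanes | Best factor |
|---|---|
| $K=k=1$ | $\Theta(\log n)$ |
| $k=1$, fixed $K\ge2$ | $\Theta(\sqrt{\log n})$ |
| $K=k\ge2$, $n\ge3$ | exactly $n$ |
| fixed $K\ge k\ge4$ | $\Theta(n^{1/\lfloor K/k\rfloor})$ |

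We also find the best monotone way of combining the two polyhedral lower bounds of Coniglio (2026) when $k\ge2$ and $n\ge3$. Appendix A proves the approximation factors and Appendix B their tightness.

## 2 Preliminaries

We label each norm by its dual $\nu$. The distance from $a$ to $H=\{x:w^\top x=\gamma\}$ is then $d_\nu(a,H)=|w^\top a-\gamma|/\nu(w)$ (Mangasarian, 1999). For a set $\mathcal H$ of hyperplanes, let
$$\mathrm{cost}_\nu(\mathcal H):=\sum_{i=1}^m\min_{H\in\mathcal H}d_\nu(a_i,H)^2,\qquad \mathrm{OPT}_\nu:=\min_{|\mathcal H|\le k}\mathrm{cost}_\nu(\mathcal H).$$
For the $p$-norm, $\nu=\|\cdot\|_{p'}$ with $\frac1p+\frac1{p'}=1$, and we write $\mathrm{OPT}_p=\mathrm{OPT}(k\text{-HC}_p)$. We often use the parameter $\theta:=1/p'\in[0,1]$. For $w\ne0$, the function $\theta\mapsto\log\|w\|_{1/\theta}$ is convex, nondecreasing and $(\log n)$-Lipschitz.

For a family $\mathcal N$ of norms, the *simultaneous factor* $\rho_{\mathcal N}(n,k,K)$ is the infimum of the $\rho$ such that every data set in $\mathbb R^n$ admits a set $\mathcal H$ of at most $K$ hyperplanes with
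$$\mathrm{cost}_\nu(\mathcal H)\le\rho\,\mathrm{OPT}_\nu\qquad\text{for every norm in }\mathcal N.$$
Rescaling a norm does not affect this quantity. We consider three families:

- $\mathcal P_{\mathbb N}$, the $p$-norms with $p\in\mathbb N\cup\{\infty\}$, as in Coniglio (2026);
- $\mathcal P$, the $p$-norms with $p\in[1,\infty]$;
- $\mathcal S$, the symmetric norms, i.e., those invariant under permutations and sign changes of the coordinates.

The *distortion* of two norms is $D:=\max_{w\ne0}\frac{\nu(w)}{\nu'(w)}\cdot\max_{w\ne0}\frac{\nu'(w)}{\nu(w)}$. For the 1- and $\infty$-norms, $D=n$. The congruence argument gives the following baseline. Part (iii) adds a grid in $1/p$, as is customary in the all-norm literature.

**Proposition 1.** *Let $K\ge k\ge1$.*

*(i) If $\mathcal N$ consists of two norms with distortion $D$, then $\rho_{\mathcal N}(n,k,k)\le D$.*

*(ii) $\rho_{\mathcal S}(n,k,k)\le n$.*

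*(iii) $\rho_{\mathcal P}(n,k,K)\le n^{1/\lfloor K/k\rfloor}$.*

## 3 Improving on congruence for $k=1$

**Theorem 1.** *Let $T:=(\log n)^{1/3}$, $(\log n)^{1/2}$, or $\log n$ for $\mathcal N=\mathcal P_{\mathbb N}$, $\mathcal P$, or $\mathcal S$, respectively. There are absolute constants $c,C>0$ such that, for all large $n$ and all $K\ge2$,*
$$cT^2\le\rho_{\mathcal N}(n,1,1)\le CT^2,\qquad \frac{cT}{K^2}\le\rho_{\mathcal N}(n,1,K)\le CT.$$

Approximating every $p$-norm within constant distortion takes $\Theta(\log n)$ norms. The main step of the proof shows that, once the data are fixed, only $O(\sqrt{\log n})$ linear functionals of $w$ matter. Keeping all of them away from zero is a plank problem. The drop from $T^2$ to $T$ with a second hyperplane reflects the difference between real and complex planks.

## 4 The tightness of congruence for $k\ge2$

With two or more clusters, different norms can prefer different partitions of the data. This rules out any improvement.

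**Theorem 2.** *Let $k\ge2$ and $n\ge3$. If $\mathcal N$ consists of two norms with distortion $D$, then $\rho_{\mathcal N}(n,k,k)=D$. Consequently, $\rho_{\mathcal N}(n,k,k)=n$ for every $\mathcal N\subseteq\mathcal S$ containing the 1- and $\infty$-norms.*

Additional hyperplanes could split clusters or blend the solutions of different norms. The next result limits what they can achieve.

**Theorem 3.** *Let $K\ge k\ge2$, let $s\ge1$ be an integer, and let $n\ge16^s$. Set $\beta:=1$ if $k\ge4$ or $s=1$, and $\beta:=2$ otherwise. If $u:=1-\frac{\beta K}{(s+1)k}>0$, then*
$$\rho_{\mathcal P}(n,k,K)\ge10^{-6}\,u^3\,n^{1/s}.$$

**Corollary 1.** *(i) Fix $K\ge k\ge2$ with $k\ge4$ or $K<2k$. Then $\rho_{\mathcal P}(n,k,K)=\Theta(n^{1/\lfloor K/k\rfloor})$.*

*(ii) Fix $\rho>1$. For $k,n\ge2$, the least $K\ge k$ with $\rho_{\mathcal P}(n,k,K)\le\rho$ is $\Theta(k\log n)$, with constants depending only on $\rho$.*

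In particular, for fixed $k\ge2$, even $2k-1$ hyperplanes lose a factor of order $n$, whereas $2k$ lose at most $\sqrt n$.

## 5 Combining the two polyhedral lower bounds

Corollary 1 of Coniglio (2026) states that $\mathrm{OPT}_1/n$ and $\mathrm{OPT}_\infty$ both lie between $\mathrm{OPT}_2/n$ and $\mathrm{OPT}_2$. For given $n$ and $k$, call $f$ a *combined bound* if it is nondecreasing in both arguments and $f(\mathrm{OPT}_1,\mathrm{OPT}_\infty)\le\mathrm{OPT}_2$ on every data set. Its *factor* is the infimum of $f(\mathrm{OPT}_1,\mathrm{OPT}_\infty)/\mathrm{OPT}_2$ over the data sets with $\mathrm{OPT}_2>0$.

**Theorem 4.** *Let $n\ge3$.*

*(i) For every $k$,*
$$\frac{2}{n+1}\mathrm{OPT}_2\le\frac{\mathrm{OPT}_1+n\,\mathrm{OPT}_\infty}{n+1}\le\mathrm{OPT}_2.$$
*If $k\ge2$, no combined bound has a larger factor.*

*(ii) For $k=1$,*
$$\frac1{\sqrt n}\mathrm{OPT}_2\le\sqrt{\mathrm{OPT}_1\,\mathrm{OPT}_\infty}\le\mathrm{OPT}_2.$$
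*If $n$ is a square, no combined bound has a larger factor.*

Coniglio (2026) also imposes both constraints in one relaxation, as $\min\{\|w\|_1,\sqrt n\|w\|_\infty\}\ge1$. In the version available to us, Corollary 2 gives this relaxation a factor above $1/2$. We do not use that statement, and it needs a correction. The vector with $w_1=1/\sqrt n$ and all other entries equal to $(1-1/\sqrt n)/(n-1)$ is feasible. For $k=1$ and the points $\pm e_1,\dots,\pm e_n$, its objective value is $\frac{2}{n+\sqrt n}\mathrm{OPT}_2$.

## 6 Concluding remarks

For simultaneous approximation with $K=k$, congruence is exponentially loose for one cluster and exact for two or more when $n\ge3$. Our results concern existence, and we make no claim about efficient computation. We have not determined the exact exponent for $k\in\{2,3\}$ and $K\ge2k$, where Theorem 3 gives it up to a constant factor. The dependence on $K$ in Theorem 1 also remains open.

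## A Proofs of the approximation factors

*Proof of Proposition 1.* After rescaling, two norms with distortion $D$ satisfy
$$\mathrm{cost}_{\nu'}(\mathcal H)\le\mathrm{cost}_\nu(\mathcal H)\le D^2\,\mathrm{cost}_{\nu'}(\mathcal H)\qquad\forall\mathcal H.$$
If $\mathcal H$ is optimal for $\nu$ and $\mathcal H'$ for $\nu'$, it follows that
$$\frac{\mathrm{cost}_{\nu'}(\mathcal H)}{\mathrm{OPT}_{\nu'}}\cdot\frac{\mathrm{cost}_\nu(\mathcal H')}{\mathrm{OPT}_\nu}\le D^2.$$
One ratio is thus at most $D$, which proves (i). Both are at least 1, so both are at most $D^2$.

The John ellipsoid of a symmetric norm is a Euclidean ball. Hence its distortion from the 2-norm is at most $\sqrt n$ (John, 1948), and the Euclidean optimum proves (ii).

For (iii), let $t:=\lfloor K/k\rfloor$ and take the union of optimal solutions for $\theta=(2r-1)/(2t)$, $r\in[t]$. Every $p$-norm has distortion at most $n^{1/(2t)}$ from one of these norms. □

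We now turn to $k=1$. For a given normal, the best offset puts the hyperplane through the centroid $\bar a$. If $\Sigma:=\sum_i(a_i-\bar a)(a_i-\bar a)^\top$ is singular, one hyperplane contains all the points and there is nothing to prove. Otherwise, let $A:=\Sigma^{-1/2}$. The hyperplane through $\bar a$ with normal $Ax$ has cost $\|x\|_2^2/\nu(Ax)^2$. Thus
$$\mathrm{OPT}_\nu=M_\nu^{-2},\qquad M_\nu:=\max_{\|x\|_2=1}\nu(Ax).\tag{1}$$

Let $\Phi(\theta)$ be $\log M_\nu$ for $\nu=\|\cdot\|_{1/\theta}$. This function is convex, with slopes in $[0,\log n]$. For an interval $I=[\theta_0,\theta_1]$ with midpoint $\bar\theta$, possibly a single point, let
$$\Delta(I):=\tfrac12\big(\Phi(\theta_0)+\Phi(\theta_1)\big)-\Phi(\bar\theta).$$
The next lemma shows that one functional serves every norm in an interval on which $\Phi$ is nearly affine. It uses the sum norm of interpolation theory (Bergh & Löfström, 1976).

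**Lemma 1.** *If $\Delta(I)\le\frac14$, there is a unit vector $u_I$ such that*
$$\|Ax\|_{1/\theta}\ge\tfrac14e^{\Phi(\theta)}\,|u_I^\top x|\qquad\forall\theta\in I,\ x\in\mathbb R^n.$$

*Proof.* Let $L$ be an affine function that agrees with $\Phi$ at $\theta_0$ and $\theta_1$, so that $L\ge\Phi$ on $I$. Put $N_\theta(v):=e^{-L(\theta)}\|v\|_{1/\theta}$. Let $w=A\bar x$, where the unit vector $\bar x$ attains $\Phi(\bar\theta)$. Then
$$N_{\theta_0}(w)\le1,\qquad N_{\theta_1}(w)\le1,\qquad N_{\bar\theta}(w)=e^{-\Delta(I)}.$$

Consider the norm $\|v\|_+:=\min\{N_{\theta_0}(v_0)+N_{\theta_1}(v_1):v_0+v_1=v\}$ and a minimizing decomposition $w=v_0+v_1$. We may assume that each coordinate of $v_0$, and hence of $v_1$, lies between 0 and that of $w$. Indeed, clamping $v_0$ to this range increases no absolute value in either vector.

By log-convexity,
$$N_{\bar\theta}(v_0)^2\le N_{\theta_0}(v_0)N_{\theta_1}(v_0)\le N_{\theta_0}(v_0)N_{\theta_1}(w)\le N_{\theta_0}(v_0).$$
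In the same way, $N_{\bar\theta}(v_1)^2\le N_{\theta_1}(v_1)$. Adding these inequalities gives
$$\|w\|_+\ge\tfrac12\big(N_{\bar\theta}(v_0)+N_{\bar\theta}(v_1)\big)^2\ge\tfrac12e^{-2\Delta(I)}\ge\tfrac14.$$

Choose $f$ with $f^\top w=\|w\|_+$ and $|f^\top v|\le\|v\|_+$ for all $v$. Since $\|\cdot\|_+\le\min\{N_{\theta_0},N_{\theta_1}\}$, the inequality $e^{L(\theta)}\|f\|_{1/(1-\theta)}\le1$ holds at both endpoints of $I$. Its left-hand side is log-convex, so it holds on all of $I$. Hölder's inequality now gives
$$\|Ax\|_{1/\theta}\ge e^{L(\theta)}|f^\top Ax|\ge e^{\Phi(\theta)}|(A^\top f)^\top x|.$$
As $\|A^\top f\|_2\ge f^\top A\bar x\ge\frac14$, we can take $u_I:=A^\top f/\|A^\top f\|_2$. □

**Lemma 2.** *For each family of Theorem 1, there are $t=O(T)$ unit vectors $u_1,\dots,u_t$ with the following property. If $|u_i^\top x|+|u_i^\top y|\ge\xi$ for all $i\in[t]$, then $\nu(Ax)+\nu(Ay)\ge\xi M_\nu/4$ for every norm of the family.*

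*Proof.* For the $p$-norms, we use the standard subdivision for approximating a convex function (cf. Rote, 1992). Cut an interval of length $\ell$ into $r$ equal parts. Cut it also wherever the right derivative of $\Phi$ first reaches $j(\log n)/r$, for $j\in[r-1]$. This gives at most $2r$ pieces. By convexity, $\Delta(I)$ is at most a quarter of the length of $I$ times the increase of the slope inside $I$. So each piece satisfies
$$\Delta(I)\le\frac{\ell\log n}{4r^2}.$$

For $\mathcal P$, subdivide $[0,1]$ with $r=\lceil\sqrt{\log n}\rceil$. For $\mathcal P_{\mathbb N}$, let $r=\lceil(\log n)^{1/3}\rceil$, subdivide $[1-1/r,1]$, and add the single points $1-1/p$ with $p<r$. In both cases, Lemma 1 applies to each of the $O(T)$ intervals and gives the claim.

For $\mathcal S$, we use majorization, as Goel & Meyerson (2006) do. Let $\mathrm{top}_r(v)$ be the sum of the $r$ largest absolute entries of $v$. For each power of two $q\le n$, a norming functional at a maximizer in (1) yields a unit vector $u_q$ with
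$$\mathrm{top}_q(Ax)\ge M_{\mathrm{top}_q}|u_q^\top x|\qquad\forall x.$$
Let $z$ be the sum of the decreasing rearrangements of $|Ax|$ and $|Ay|$. For $q\le r<2q$, $r\le n$, and any unit vector $v$,
$$\mathrm{top}_r(z)\ge\mathrm{top}_q(Ax)+\mathrm{top}_q(Ay)\ge\xi M_{\mathrm{top}_q}\ge\tfrac\xi2\,\mathrm{top}_r(Av).$$
An inequality between two vectors that holds for every $\mathrm{top}_r$ holds for every symmetric norm (Fan, 1951). Duals of symmetric norms are symmetric. Therefore $\nu(Ax)+\nu(Ay)\ge\nu(z)\ge\xi M_\nu/2$. □

*Proof of the upper bounds in Theorem 1.* Following Bang (1951), choose signs $\epsilon_i$ maximizing the length of $z:=\sum_i\epsilon_iu_i$. Flipping one sign does not increase this length, so $\epsilon_iu_i^\top z\ge1$ for all $i$. Thus $x:=z/t$ has $\|x\|_2\le1$ and $|u_i^\top x|\ge1/t$. By Lemma 2 with $y=0$, the hyperplane through $\bar a$ with normal $Ax$ costs at most $16t^2\,\mathrm{OPT}_\nu$ in every norm of the family.

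For $K\ge2$, we use the complex plank theorem (Ball, 2001): given $t$ unit vectors in $\mathbb C^n$, some unit vector has inner product of modulus at least $1/\sqrt t$ with each of them. Let $x$ and $y$ be the real and imaginary parts of such a vector for $u_1,\dots,u_t$. Both have length at most 1. Lemma 2 gives $\max\{\nu(Ax),\nu(Ay)\}\ge M_\nu/(8\sqrt t)$. So the hyperplanes through $\bar a$ with normals $Ax$ and $Ay$, omitting a zero normal, together cost at most $64t\,\mathrm{OPT}_\nu$. □

*Proof of the inequalities in Theorem 4.* The left inequalities follow from $\mathrm{OPT}_1\ge\mathrm{OPT}_2$ and $n\,\mathrm{OPT}_\infty\ge\mathrm{OPT}_2$.

A unit vector $w$ satisfies $\|w\|_1\|w\|_\infty\ge1$. With $\xi:=\|w\|_\infty^2\in[1/n,1]$, this gives
$$\|w\|_\infty^{-2}+n\|w\|_1^{-2}\le\xi^{-1}+n\xi\le n+1.$$
Applying this to each cluster of a Euclidean optimum proves the right inequality in (i). For $k=1$, the product of the 1- and $\infty$-norm costs of the Euclidean optimum is $\mathrm{OPT}_2^2/(\|w\|_1\|w\|_\infty)^2\le\mathrm{OPT}_2^2$. This proves the one in (ii). □

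## B Proofs of the tightness of the factors

Each construction involves finitely many norms and uses a mixture of Gaussians as data, with the cost defined by an integral. This is without loss of generality. Distances to hyperplanes are 1-Lipschitz. Hence moving the data slightly in mean square changes $\sqrt{\mathrm{cost}_\nu(\mathcal H)}$ slightly, uniformly in $\mathcal H$. An arbitrarily small such move turns a mixture into finitely many points of equal weight.

We repeatedly use that a Gaussian variable of standard deviation $\sigma$ lies in an interval of length $2\tau$ with probability at most $\tau/\sigma$.

### B.1 One cluster

**Lemma 3.** *Each family of Theorem 1 contains, up to scaling, $t=\Omega(T)$ norms with duals $\nu_1,\dots,\nu_t$ for which there are disjointly supported $v_1,\dots,v_t\in\mathbb R^n$ with*
$$\nu_j(v_j)=1,\qquad\nu_j(v_i)\le2^{-|i-j|/2}.$$

*Proof.* Suppose that $\theta_1<\dots<\theta_t$ have gaps of at least $1/b$, for an integer $b$, and that $n\ge2^{tb+1}$. Let $v_i$ equal $c_i>0$ on its own block of $2^{ib}$ coordinates, where $c_{i+1}/c_i=2^{-b(\theta_i+\theta_{i+1})/2}$. Then
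$$\frac{\|v_{i+1}\|_{1/\theta_j}}{\|v_i\|_{1/\theta_j}}=2^{\,b(\theta_j-(\theta_i+\theta_{i+1})/2)}.$$
This ratio is at most $2^{-1/2}$ for $i\ge j$ and at least $2^{1/2}$ for $i<j$. So $\nu_j:=\|\cdot\|_{1/\theta_j}/\|v_j\|_{1/\theta_j}$ has the required property. For $\mathcal P$, take $\theta_j=j/t$ and $b=t$. For $\mathcal P_{\mathbb N}$, take $\theta_j=1-1/j$ and $b=t^2$.

For $\mathcal S$, let $v_i$ equal $2^{-i/2}$ on its own block of $2^i$ coordinates, and let $\nu_j:=2^{-j/2}\mathrm{top}_{2^j}$. Then $\nu_j(v_i)=2^{-|i-j|/2}$, and $n\ge2^{t+1}$ suffices. □

*Proof of the lower bounds in Theorem 1.* For unit vectors $u_1,\dots,u_t$ to be chosen, let $A_0x:=\sum_i(u_i^\top x)v_i$. The supports are disjoint, so $\nu_j(A_0u_j)\ge1$. Any invertible $A$ close enough to $A_0$ satisfies, for all $j$ and all unit vectors $x$,
$$\nu_j(Au_j)\ge\frac12,\qquad\nu_j(Ax)\le\sum_i2^{-|i-j|/2}|u_i^\top x|+\frac1{2t}.\tag{2}$$
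Let the data be a centered Gaussian with covariance $(AA^\top)^{-1}$. Every hyperplane has a normal $Ax$ with $\|x\|_2=1$, and its residual $(Ax)^\top a-\gamma$ has variance 1. In particular, $\mathrm{OPT}_{\nu_j}\le4$.

For $K=1$, we use equally spaced lines, the usual extremal example for real planks:
$$u_i:=(\cos(\pi i/t),\sin(\pi i/t),0,\dots,0).$$
For any unit $x$, some $u_j$ is within angle $\pi/(2t)$ of a direction in their plane that is orthogonal to $x$. Then $|u_i^\top x|\le\pi(|i-j|+\frac12)/t$ for all $i$. Since $\pi\sum_{d\in\mathbb Z}2^{-|d|/2}(|d|+\frac12)<61$, inequality (2) gives $\nu_j(Ax)\le62/t$. The cost in this norm is at least $(t/62)^2$.

For $K\ge2$, take $u_i:=e_i$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, inequality (2) gives $\sum_j\nu_j(Ax)\le7\sqrt t$ for every unit $x$. For any $K$ normals $Ax_h$, some $j$ therefore has $\sum_h\nu_j(Ax_h)\le7K/\sqrt t$. In this norm, a data point lies within distance $\tau$ of some hyperplane with probability at most $7K\tau/\sqrt t$. Taking $\tau=\sqrt t/(14K)$ shows that the cost is at least $t/(392K^2)$. □

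### B.2 Two or more clusters

We place the data at distance of order $\delta$ from a union of flats and let $\delta\to0$. Given a sequence of hyperplanes $H_\delta$, we normalize their parameters $(w_\delta,\gamma_\delta)$ to unit length. Along a subsequence, these converge to some $(w,\gamma)\ne0$. We call $g(x):=w^\top x-\gamma$ the *limit function*.

**Lemma 4.** *Let $Y$ be a nondegenerate Gaussian on a flat $E$, and let $Z$ be an independent, centered, nondegenerate Gaussian in $\mathbb R^n$. If $H_\delta$ has limit function $g$, then, for every $\tau>0$,*
$$\limsup_{\delta\to0}\Pr[d_\nu(Y+\delta Z,H_\delta)\le\tau\delta]\le\begin{cases}\Pr[|w^\top Z|\le\tau\nu(w)]&\text{if }g\text{ vanishes on }E,\\0&\text{otherwise.}\end{cases}$$

*Proof.* If $g$ does not vanish on $E$, the residual tends to $g(Y)$, which is almost surely nonzero. As $\nu(w_\delta)$ is bounded, the probability tends to 0.

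If $g$ vanishes on $E$, then $w\ne0$. Given $Y$, the event confines $w_\delta^\top Z$ to an interval of length $2\tau\nu(w_\delta)$. Among such intervals, the centered one has the largest probability, and this probability tends to the stated one. □

Let $k\ge2$ and $n\ge2s+1$. A *grid* consists of affine functions $\ell_{j,a}(x)=w_{j,a}^\top x-\gamma_{j,a}$, with *levels* $j\in\{0,\dots,s\}$ and *labels* $a\in[k]$. We require any $2s+2$ of the functions, and any $s+1$ of the normals, to be linearly independent. These conditions are generic, so the normals can be arbitrarily close to any prescribed vectors. Each $y\in[k]^{s+1}$ defines a nonempty flat
$$E_y:=\{x:\ell_{j,y_j}(x)=0\text{ for }j=0,\dots,s\}.$$
The $k$ hyperplanes of any one level cover all these flats.

**Lemma 5.** *Let $g\ne0$ be an affine function that vanishes on some flat of a grid. Then $g=\sum_{j\in J}\lambda_j\ell_{j,a_j}$ for a nonempty set $J$ of levels, labels $a_j$, and coefficients $\lambda_j\ne0$. Moreover, $g$ vanishes on $E_y$ if and only if $y_j=a_j$ for all $j\in J$.*

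*Proof.* An affine function vanishes on $E_y$ exactly when it is a linear combination of the $\ell_{j,y_j}$. Two such expansions of $g$ involve at most $2s+2$ functions, so they coincide. □

*Proof of Theorem 2.* Proposition 1 gives the upper bounds. For the lower bound, let $w_0$ minimize and $w_1$ maximize $\nu/\nu'$. After rescaling these vectors and $\nu'$, we have
$$\nu(w_0)=\nu'(w_0)=1,\qquad\nu(w_1)=\sqrt D,\qquad\nu'(w_1)=1/\sqrt D.$$

Take a grid with $s=1$ and $w_{j,a}$ close to $w_j$. The data are $Y_y+\delta Z_y$, with $y$ uniform in $[k]^2$. Here $Y_y$ and $Z_y$ are as in Lemma 4 for the flat $E_y$, and both variables $w_{j,y_j}^\top Z_y$ have variance 1. In any norm, with dual $\omega$, the hyperplanes of level $j$ cost at most $\delta^2C_\omega(j)$, where
$$C_\omega(j):=\frac1k\sum_{a\in[k]}\omega(w_{j,a})^{-2}.$$

Consider any sequence of solutions with $k$ hyperplanes, and pass to a subsequence with limit functions. If on some flat none of them vanishes, Lemma 4 gives $\mathrm{cost}_\omega/\delta^2\to\infty$.

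Otherwise, $k$ functions cover $k^2$ flats. By Lemma 5, a function covers $k$ flats if $|J|=1$ and one flat if $|J|=2$. Hence each covers $k$ flats, and no flat is covered twice. Hyperplanes of different levels share a flat. So the limits are exactly the $k$ hyperplanes of one level $j$. Lemma 4, the identity $\mathbb E X^2=\int_0^\infty2\tau\Pr[X>\tau]\,d\tau$ for $X\ge0$, and Fatou's lemma then give
$$\liminf_{\delta\to0}\mathrm{cost}_\omega/\delta^2\ge C_\omega(j)\qquad\text{for every }\omega.\tag{3}$$

It follows that $\mathrm{OPT}_\omega/\delta^2\to\min_jC_\omega(j)$. The pair $(C_\nu(j),C_{\nu'}(j))$ can be made arbitrarily close to $(1,1)$ for $j=0$ and to $(1/D,D)$ for $j=1$. Either level thus loses a factor arbitrarily close to $D$ in one of the two norms. By (3), so does every solution when $\delta$ is small. □

*Proof of Theorem 3.* **The grid.** Let $R:=n^{1/s}\ge16$. For $i=0,\dots,s$, let $\nu_i:=R^{-i/2}\|\cdot\|_{s/i}$, where $s/0=\infty$.

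Split the labels of level $j$ into *sparse* labels $S_j$ and *dense* labels $D_j$. We take $S_0=[k]$, $D_s=[k]$, and $|S_j|=\lfloor k/2\rfloor$ for $0<j<s$. Define
$$X_i:=S_0\times\dots\times S_{i-1}\times[k]\times D_{i+1}\times\dots\times D_s.$$
Each factor has at least $b$ elements, where $b:=k$ if $s=1$ and $b:=\lfloor k/2\rfloor$ otherwise. Note that $b\ge k/3$ and $\beta=\max\{1,2/b\}$.

Choose a grid with $w_{j,a}$ close to $R^{j/2}e_1$ for $a\in S_j$, and close to $R^{-j/2}(1,\dots,1)$ for $a\in D_j$. On these two vectors, $\nu_i$ takes the values $R^{(j-i)/2}$ and $R^{(i-j)/2}$. We may therefore assume that
$$\nu_j(w_{j,a})\ge\tfrac12\quad\forall j,a,\qquad\nu_i(w_{j,y_j})\le2R^{-|i-j|/2}\quad\forall i,j,\ y\in X_i.\tag{4}$$

**The data.** There are $s+1$ components of mass 1. Component $i$ is $Y_y+\delta Z_{i,y}$, with $y$ uniform in $X_i$. The vectors are as in Lemma 4 for $E_y$. The variables $w_{j,y_j}^\top Z_{i,y}$, for $j=0,\dots,s$, are independent with standard deviations $2^{-|i-j|}$. Using the hyperplanes of level $j$, we obtain
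$$\mathrm{OPT}_{\nu_j}\le4\delta^2\sum_i4^{-|i-j|}<7\delta^2.\tag{5}$$

**The mass served by one hyperplane.** Fix $\tau>0$. A hyperplane *serves* a point of component $i$ if their $d_{\nu_i}$-distance is at most $\tau\delta$. We claim that the mass served by a sequence of hyperplanes with limit function $g$ has upper limit at most
$$\frac\beta k+\frac{96\,\tau}{k\sqrt R}.\tag{6}$$

By Lemma 4, only the flats on which $g$ vanishes contribute. If there are any, expand $g$ as in Lemma 5. Call $i$ *admissible* if $g$ vanishes on $E_y$ for some $y\in X_i$. No $j\in J$ lies strictly between two admissible indices, since its label $a_j$ would be both sparse and dense.

At most two admissible indices thus belong to $J$. For each of them, $g$ vanishes on a fraction at most $k^{-1}b^{1-|J|}$ of the flats indexed by $X_i$. Together they contribute at most $1/k$ if $|J|=1$, and at most $2/(kb)$ otherwise. Both quantities are at most $\beta/k$.

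Now let $i\notin J$ be admissible. Then $g$ vanishes on a fraction at most $1/b$ of the flats indexed by $X_i$. For such a flat $E_y$, let $\sigma$ be the standard deviation of $w^\top Z_{i,y}$, where $w$ is the normal of $g$. Independence gives $\sigma\ge|\lambda_j|2^{-|i-j|}$ for every $j\in J$. With $\zeta:=2/\sqrt R\le\frac12$, inequality (4) yields
$$\frac{\nu_i(w)}\sigma\le2\sum_{j\in J}\zeta^{|i-j|}.$$
By Lemma 4, component $i$ contributes at most $\frac{2\tau}b\sum_{j\in J}\zeta^{|i-j|}$.

All admissible $i\notin J$ lie in one interval that is disjoint from $J$. Hence at most $2d$ of the pairs $(i,j)$ have $|i-j|=d$. The total contribution of these indices is at most
$$\frac{4\tau}b\sum_{d\ge1}d\,\zeta^d\le\frac{16\tau\zeta}b\le\frac{96\,\tau}{k\sqrt R}.$$
This proves (6).

**The cost of $K$ hyperplanes.** Take $\tau:=u\sqrt R/192$. Since $K/k\le s+1$, the mass served by none of the $K$ hyperplanes has lower limit at least
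$$(s+1)\left(u-\frac{96\,\tau}{\sqrt R}\right)=\frac{(s+1)u}2.$$
Each such point in component $i$ pays at least $\tau^2\delta^2$ in norm $i$. Averaging over $i$, we obtain
$$\liminf_{\delta\to0}\ \max_i\ \mathrm{cost}_{\nu_i}/\delta^2\ge\frac{u\tau^2}2=\frac{u^3R}{73728}.$$
Every sequence of solutions has a subsequence to which this applies. So, for small $\delta$, every set of $K$ hyperplanes costs at least $10^{-5}u^3R\,\delta^2$ in one of the norms. Comparison with (5) proves the theorem. □

*Proof of Corollary 1.* The upper bounds follow from Proposition 1(iii). For the lower bound in (i), apply Theorem 3 with $s=\lfloor K/k\rfloor$. Then $\beta=1$ and $u\ge1/((s+1)k)$.

For (ii), suppose that $\rho_{\mathcal P}(n,k,K)\le\rho$ and take $s=\lceil4K/k\rceil\le5K/k$, so that $u\ge\frac12$. Either $n<16^s$, or Theorem 3 gives $n^{1/s}\le8\cdot10^6\rho$. In both cases, $K\ge k\log n/(5\log(8\cdot10^6\rho))$. □

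*Proof of the tightness in Theorem 4.* Suppose that the triple $(\mathrm{OPT}_1,\mathrm{OPT}_\infty,\mathrm{OPT}_2)$ can be made arbitrarily close both to $(1,1/n,1)$ and to $(1,1/n,\phi)$. Dilate a data set of the second kind slightly, so that its first two values exceed those of a data set of the first kind. By monotonicity, a combined bound on the first data set is at most the Euclidean optimum of the second. Its factor is therefore at most $\phi$.

Let $k\ge2$. The construction of Theorem 2, with $w_0=e_1$ and $w_1=(1,\dots,1)/\sqrt n$, gives the first triple after scaling the data by $1/\delta$.

For the second triple, take $k$ distinct hyperplanes as flats. One has normal $w_0$ and mass $\frac12$. The others have normal $w_1$ and share the remaining mass equally. On each, the data are $Y+\delta Z$ as in Lemma 4, with $Z$ standard Gaussian. A limit function vanishes on at most one flat, so the argument for (3) shows that
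$$\delta^{-2}(\mathrm{OPT}_1,\mathrm{OPT}_\infty,\mathrm{OPT}_2)\to\left(\frac{n+1}2,\frac{n+1}{2n},1\right).$$
After rescaling, this gives $\phi=2/(n+1)$.

Let $k=1$. Formula (1) holds for any invertible $A$ with $\Sigma=(AA^\top)^{-1}$. The identity matrix gives the first triple. If $n$ is a square, let $v$ have $\sqrt n$ entries equal to 1 and the others equal to 0. Invertible matrices approaching $ve_1^\top$ give the second triple with $\phi=1/\sqrt n$. □
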